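\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}^{r,2}([0,1])}
\newcommand{\cS}{\mathcal{S}}

\title{Minimax estimation of functional location when the number of measurements depends on the curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence rates for the location of discretely sampled functional data are usually expressed through the harmonic mean of the numbers of measurements per curve. We let these counts be random and depend on the curves in an unknown way, and we find the minimax rate, up to constants, for every distribution of the counts. We assume independent uniform sampling points, a well-identified location function in a Sobolev ball of order $r$, and a convex loss whose score has bounded increments and a bounded moment of order $q>1$. The curves need not be smooth. If the score function is bounded, the harmonic-mean rate is optimal for each distribution of the counts, and the M-type smoothing spline of Kalogridis and Van Aelst attains it. If it is unbounded, then for every finite $q$ there are distributions under which all estimators miss that rate by a power of the sample size $n$. The optimal rate is then attained by capping the score at a level that depends on the count. For counts uniform on $\{1,\ldots,K\}$, root-$n$ estimation of a quantile function starts at $K\asymp n^{1/2r}\log n$, whereas for the mean under a variance bound it starts at $K\asymp n^{1+1/2r}$.
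\end{abstract}

\section{Introduction}

Suppose that $n$ random curves are measured with error, the $i$th of them at $m_i$ independent points. \citet{Cai} showed that a mean function with $r$ derivatives can be recovered with squared $\mathcal L^2$-error of order
\begin{equation}\label{eq:H}
H_n=n^{-1}+(nm)^{-2r/(2r+1)},
\end{equation}
where $m$ is the harmonic mean of the $m_i$. \citet{KVA} obtained the same rate for M-type smoothing splines based on a general convex loss, with correlated errors and no smoothness of the individual curves. Their result has since been carried over to penalized splines \citep{K25} and to multidimensional domains \citep{KNC}. In this theory means, expectiles, quantiles and Huber locations all share the rate \eqref{eq:H}, provided that the score has a finite variance.

The role of the harmonic mean is less settled than \eqref{eq:H} suggests. The lower bound of \citet[Theorem 3.1]{Cai} is a supremum over all vectors $(m_1,\ldots,m_n)$ with a given harmonic mean, so it does not apply to a particular unbalanced design. If half of the curves are measured once and the rest $n$ times, then $H_n\asymp n^{-2r/(2r+1)}$, yet deleting the sparse half gives the rate $n^{-1}$. \citet{ZW16,ZW18} study weighting schemes that exploit such imbalance, and the recent lower bounds of \citet{GS} involve the arithmetic mean of the $m_i$.

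These gains presuppose that sparsely and densely measured curves are alike. This is doubtful when, say, frail patients are examined more often than healthy ones. In the analysis of clustered data the problem is known as informative cluster size, and the standard remedy is the very weight $1/m_i$ that the above spline estimators use \citep{HSW,WDS}. For functional data, \citet{WXL} study penalized splines under shared random effect models for the observation times. We know of no lower bound that accounts for the distribution of informative counts. \citet{KVA} take the $m_i$ to be deterministic and leave random counts as an open problem.

We ask how far their rate extends to random counts that may depend on the curves, and whether it can then be improved. Our first result is a lower bound for the location function and its derivatives. It holds for every distribution of the counts, as long as the constants that define the model are not too restrictive. Our second result is that a capped M-type smoothing spline matches this bound whenever the bound tends to zero. Finally, we evaluate the rate under moment conditions. For a bounded score function it is \eqref{eq:H}, whatever the distribution of the counts. For an unbounded one with $q>2$ moments, the harmonic mean has to be replaced by a trimmed power mean of order $-q/(q-2)$, and for $q=2$ by a low quantile of the counts. Under a moment condition, therefore, \eqref{eq:H} remains attainable for all distributions of the counts exactly when the score function is bounded.

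\section{The model and a family of capped smoothing splines}

We observe the counts $m_i$, the sampling points $T_{ij}$ and the responses
\begin{equation}\label{eq:model}
Y_{ij}=\mu(T_{ij})+\epsilon_{ij},\quad (j=1,\ldots,m_i;\ i=1,\ldots,n).
\end{equation}
The error $\epsilon_{ij}$ contains both the deviation of the $i$th curve from $\mu$ and the measurement noise. For an integer $r\ge1$ we equip the Sobolev space $\W$ with the norms
\[
\|f\|_{r,\lambda}^2=\|f\|_2^2+\lambda\|f^{(r)}\|_2^2 .
\]
Throughout, $a=2r/(2r+1)$, the exponent $1/2r$ means $1/(2r)$, and $\I$ denotes an indicator.

Let $\rho$ be a convex loss and let the score $\psi$ be a nondecreasing version of its derivative. For $b>0$ define the capped loss
\[
\rho_b(x)=\int_0^x\max\{-b,\min(\psi(y),b)\}\,dy .
\]
It is convex, and for $\rho(x)=x^2/2$ it is Huber's loss. Given a constant $B$ and a penalty parameter $\lambda>0$, put
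\[
\tau_\lambda(k)=n\lambda^{1/2}\min(1,k\lambda^{1/2r}),\qquad b_i=B\tau_\lambda(m_i),
\]
and let $\widehat\mu_\lambda$ be any minimizer over $\W$ of
\begin{equation}\label{eq:est}
L_n(f)=\frac1n\sum_{i=1}^n\frac1{m_i}\sum_{j=1}^{m_i}\rho_{b_i}\big(Y_{ij}-f(T_{ij})\big)+\lambda\|f^{(r)}\|_2^2 .
\end{equation}
We set $\widehat\mu_\lambda=0$ if there is no minimizer.

The cap limits both the influence of a whole curve and that of a single measurement. The second limit matters because the weight $1/m_i$ magnifies the measurements on sparse curves. Capping the product of a weight and a score is a classical device of bounded-influence regression \citep{HRRS}. Thresholds that grow with $n$ are familiar from \citet{Catoni} and \citet{SZF}.

If $\lambda\ge n^{-1}$, then $\tau_\lambda(k)\ge1$ for all $k\ge1$. If in addition $\sup|\psi|\le B$, the cap is inactive and $\widehat\mu_\lambda$ is exactly the estimator of \citet{KVA}.

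\section{Minimax properties}

Let $\Pi$ be a distribution on the positive integers. To describe the size of the score we use a nonempty collection $\cS$ of joint distributions of a pair $(S,M)$, each satisfying
\[
M\sim\Pi,\qquad S\ge1,\qquad \E\{S\}\le2 .
\]
Both $\Pi$ and $\cS$ may change with $n$. Our assumptions are as follows.

\begin{itemize}
\item[(A1)] $\rho$ is convex and nonnegative, $\rho(0)=0$, and $\psi$ takes both signs. There is a constant $C_\psi$ with $|\psi(x+y)-\psi(x)|\le C_\psi$ for all $x$ and all $|y|\le1$.
\item[(A2)] The subjects are independent and identically distributed. Subject $i$ has a latent variable $\xi_i$, and $m_i$ is a function of $\xi_i$ with distribution $\Pi$. Given $\xi_i$, the pairs $(T_{ij},\epsilon_{ij})$, $j\le m_i$, are independent and identically distributed, with $T_{ij}$ uniform on $[0,1]$.
\end{itemize}
We write $(\xi,M)$ for a generic copy of $(\xi_i,m_i)$. We write $\epsilon(t)$ for a variable whose law given $\xi$ is that of $\epsilon_{ij}$ given $\xi_i=\xi$ and $T_{ij}=t$.
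\begin{itemize}
\item[(A3)] $\mu\in\W$ and $\|\mu^{(r)}\|_2\le L$.
\item[(A4)] $\E\{\rho(\epsilon(t)-y)-\rho(\epsilon(t))\}\ge\delta y^2$ for all $t\in[0,1]$ and $|y|\le\kappa$.
\item[(A5)] For every $t$ there is a random variable $S_t$ such that $|\psi(\epsilon(t))|\le BS_t$ and the distribution of $(S_t,M)$ belongs to $\cS$.
\end{itemize}
Here $L>0$, $\delta,\kappa\in(0,1/2]$ and $B\ge C_\psi$ are fixed. We denote by $\mathcal P$ the set of all models \eqref{eq:model} that satisfy (A2)--(A5).

Assumption (A1) covers the squared, check, Huber and expectile losses. In (A2) the variable $\xi_i$ may contain an entire error process, so that the dependence within a curve is arbitrary, and independent noise may be added to it. The count may depend on $\xi_i$ in any way, but not on the sampling points. Assumption (A4) says that $\mu(t)$ is the well-identified location of the whole population. It follows by integration from the usual linearization condition on $y\mapsto\E\{\psi(\epsilon(t)+y)\}$. The curves with a given count may have a different location.

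The main instances of (A5) are moment conditions. For $1<q<\infty$ let $\cS_q$ consist of all admissible distributions with $\E\{S^q\}\le2^q$, and let $\cS_\infty$ consist of those with $S\le2$. With $\cS=\cS_q$, assumption (A5) is implied by $\sup_t\E\{|\psi(\epsilon(t))|^q\}\le B^q$, and it implies the same bound with $2B$ in place of $B$. If $\sup|\psi|\le B$ and $\cS=\cS_\infty$, then (A5) is no restriction at all.

\subsection{The optimal rate}

Define $R_n$ as the solution $\lambda$ of
\begin{equation}\label{eq:R}
\sup_{\cS}\ \E\min\left\{\frac{S^2}{n}\max\Big(1,\frac1{M\lambda^{1/2r}}\Big),\ S\lambda^{1/2}\right\}=\lambda .
\end{equation}
The solution is unique and lies in $[n^{-1},4]$, by Lemma~\ref{lem:phi} below. The first entry of the minimum is the usual variance term for a curve with $M$ measurements and scores of size $S$. The second is the cost, through bias, of ignoring such curves. Our first theorem shows that the smaller of the two costs cannot be avoided.

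\begin{theorem}\label{thm:lower}
Assume (A1), and assume that either $\psi$ is unbounded or $\cS\subset\cS_\infty$. There are positive constants $\delta_0,\kappa_0,B_0$, depending only on $\rho$, and $c>0$, depending only on $\rho,r,L$, with the following property. If $\delta\le\delta_0$, $\kappa\le\kappa_0$ and $B\ge B_0$, then for all $n$, all $\Pi$ and $s=0,\ldots,r-1$,
\[
\inf_{\widehat f}\ \sup_{\mathcal P}\ \Pr\Big(\|\widehat f-\mu^{(s)}\|_2^2\ge cR_n^{1-s/r}\Big)\ge\frac17 ,
\]
where the infimum is over all estimators.
\end{theorem}

\begin{theorem}\label{thm:upper}
Assume (A1) and put $D_0=\max(1,8L^2/\delta)$. There are constants $c_0\in(0,1]$ and $C$, depending only on $r,\delta,\kappa,B$, such that for all $n$, $\Pi$ and $\cS$, all $\lambda\ge R_n$ and all $D$ with $D_0\le D\le c_0\lambda^{-1/2}$,
\[
\sup_{\mathcal P}\ \Pr\big(\|\widehat\mu_\lambda-\mu\|_{r,\lambda}^2>D\lambda\big)\le\frac CD\Big(\frac{R_n}{\lambda}\Big)^{1/2}.
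\]
In particular, if $R_n\to0$ and $R_n\le\lambda=O(R_n)$, then uniformly over $\mathcal P$,
\[
\|\widehat\mu_\lambda^{(s)}-\mu^{(s)}\|_2^2=O_P(R_n^{1-s/r}),\quad(s=0,\ldots,r-1).
\]
\end{theorem}

Under the conditions of Theorem~\ref{thm:lower}, $R_n$ is thus the minimax rate whenever it tends to zero. The corollaries below show that it does so, uniformly in $\Pi$, for every $\cS_q$.

The theorems also add to what is known when all curves have the same count. They show that the derivative rates of \citet{KVA} for the independent design cannot be improved for any loss satisfying (A1). That rough paths slow down the estimation of derivatives of the mean was shown, for a common design, by \citet{BH}. Moreover, Theorem~2 of \citet{KVA} requires $n\lambda^{11/8}\to\infty$ when $r=1$, which excludes $\lambda\asymp n^{-1}$. No such condition appears here, even if $\psi$ has jumps.

\subsection{Bounded and unbounded scores}

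From now on $m=1/\E\{1/M\}$ is the harmonic mean of $\Pi$, and $H_n$ is given by \eqref{eq:H}.

\begin{cor}\label{cor:bounded}
For every $\Pi$ and $\cS$ we have $R_n\ge H_n/2$. If $\E\{S^2|M\}\le4$ for all members of $\cS$, in particular if $\cS=\cS_\infty$, then also $R_n\le64H_n$.
\end{cor}

For quantile and Huber losses, the estimator of \citet{KVA} with $\lambda=64H_n$ is therefore rate optimal for each individual distribution of the counts. Once the counts may be informative, neither reweighting nor any other method improves on the harmonic mean in the minimax sense.

For unbounded scores the answer is different. Let $Q(v)=\min\{k:\Pr(M\le k)\ge v\}$ be the quantile function of $\Pi$.

\begin{cor}\label{cor:moments}
Let $\cS=\cS_q$. The following relations hold with absolute constants.
\begin{itemize}
\item[(a)] If $1<q\le2$, then
\[
R_n\asymp n^{-2+2/q}+\inf_{k\in\mathbb N}\Big\{\Pr(M<k)^{2-2/q}+(nk)^{-2r(q-1)/(rq+q-1)}\Big\}.
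\]
\item[(b)] If $2<q<\infty$, $\nu=q/(q-2)$ and $m_q(u)=\{\int_u^1Q(v)^{-\nu}dv\}^{-1/\nu}$, then
\[
R_n\asymp n^{-1}+\inf_{0\le u<1}\Big\{u^{2-2/q}+\big(n\,m_q(u)\big)^{-2r/(2r+1)}\Big\}.
\]
\end{itemize}
\end{cor}

For a mean or an expectile under a variance bound, part (a) reads
\[
R_n\asymp n^{-1}+\inf_{k\in\mathbb N}\big\{\Pr(M<k)+(nk)^{-2r/(2r+1)}\big\}.
\]
The parametric rate is then attainable if and only if, for some constant $c>0$, the expected number of curves with fewer than $cn^{1/2r}$ measurements stays bounded. A quantile, in contrast, can tolerate $n^{1-1/2r}$ curves with a single measurement. Two examples show the size of the difference.

\begin{example}[Uniform counts]
Let $\Pi$ be uniform on $\{1,\ldots,K\}$ with $K\ge2$. Then $m\asymp K/\log K$, and for $\cS_\infty$ the rate is
\[
n^{-1}+\Big(\frac{\log K}{nK}\Big)^{2r/(2r+1)} .
\]
For $\cS_2$, balancing $(k-1)/K$ against $(nk)^{-a}$ gives
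\[
n^{-1}+\min\big\{n^{-2r/(2r+1)},\ (nK)^{-2r/(4r+1)}\big\}.
\]
The first rate becomes parametric at $K\asymp n^{1/2r}\log n$. The second has two phase transitions, at $K\asymp n^{2r/(2r+1)}$ and at $K\asymp n^{1+1/2r}$. For $r=2$ and $n^{1/4}\log n\le K\le n^{4/5}$, the median can be estimated at the rate for fully observed curves. The mean can be estimated no faster than from one measurement per curve.
\end{example}

\begin{example}[A few curves measured once]\label{ex:two}
Let $M=1$ with probability $p\in(0,1)$ and $M=n$ otherwise. Then $H_n\asymp n^{-1}+(p/n)^a$, while for $\cS_q$ with $2\le q<\infty$,
\[
R_n\asymp n^{-1}+\min\big\{p^{2-2/q},\ (p^{1-2/q}/n)^a\big\}.
\]
For $p=n^{-1/2r}$ we find $H_n\asymp n^{-1}$ and $nR_n\asymp\min\{n^{1-(1-1/q)/r},n^{a/(qr)}\}$, a positive power of $n$. Hence, if $\psi$ is unbounded, no finite number of moments restores \eqref{eq:H}. Sub-Gaussian tails do not restore it either. Indeed, suppose that $\cS$ contains the distribution with $S=(\log n)^{1/2}$ on $\{M=1\}$ and $S=1$ elsewhere. Then \eqref{eq:R} gives $R_n\ge(\log n)^a/n$ for large $n$.
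\end{example}

Theorem~\ref{thm:lower} uses curves that are not uniformly smooth and noise that depends on the curve. Both are allowed by \citet{KVA}, but one may wonder whether they are responsible for the failure of \eqref{eq:H}. The failure persists under the classical assumptions of \citet{Cai}.

\begin{prop}\label{prop:smooth}
Let $Y_{ij}=X_i(T_{ij})+\zeta_{ij}$, where the $(X_i,m_i)$ are independent copies of $(X,M)$. Let the $T_{ij}$ be uniform and the $\zeta_{ij}$ standard Gaussian, independently of each other and of the $(X_i,m_i)$. Suppose that $p=\Pi(\{1\})\ge n^{-1}$. For every estimator $\widehat f$ there is a distribution of $(X,M)$ with $M\sim\Pi$, $\E\{\|X^{(r)}\|_2^2\}\le1$ and $\E\{\|X\|_\infty^2\}\le4$ under which
\[
\Pr\big(\|\widehat f-\E\{X\}\|_2^2\ge c\,p\,(np)^{-2r/(2r+1)}\big)\ge1/7 ,
\]
where $c>0$ depends only on $r$.
\end{prop}

In Example~\ref{ex:two} with $r=2$ and $p=n^{-1/4}$, this bound is of order $n^{-17/20}$, although $H_n\asymp n^{-1}$. The extension to random counts noted by \citet[Section 3]{Cai} therefore needs some restriction on the dependence between counts and curves.

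\section{Smoothing parameter selection}

The estimator $\widehat\mu_\lambda$ depends on $\Pi$ and $\cS$ only through the choice of $\lambda$. This choice can be made from the data by the method of \citet{Lepski}, in the form of intersecting confidence sets \citep{GN}.

With $c_0$ and $D_0$ as in Theorem~\ref{thm:upper}, put $\lambda_j=2^{-j}(c_0/D_0)^2$ and
\[
\mathcal B_j=\{f\in\W:\|f-\widehat\mu_{\lambda_j}\|_{r,\lambda_j}^2\le D_0\lambda_j\},\quad(j=0,\ldots,\lceil\log_2n\rceil).
\]
Let $\widetilde\mu$ be a point of the last nonempty set in the sequence $\mathcal B_0,\ \mathcal B_0\cap\mathcal B_1,\ \mathcal B_0\cap\mathcal B_1\cap\mathcal B_2,\ldots$ This rule uses $r,L,\delta,\kappa$ and $B$. It uses neither the distribution of the counts nor the number of moments.

\begin{cor}\label{cor:adapt}
Assume (A1). For every sequence of pairs $(\Pi,\cS)$ with $R_n\to0$ and for $s=0,\ldots,r-1$, we have $\|\widetilde\mu^{(s)}-\mu^{(s)}\|_2^2=O_P(R_n^{1-s/r})$ uniformly over $\mathcal P$.
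\end{cor}

\section{Concluding remarks}

Bounded scores are usually recommended as a protection against heavy tails. With informative counts they also protect the rate of convergence, even when the errors have many moments. The reason is that the largest errors may fall on the least frequently measured curves, and these curves cannot be down-weighted without bias.

Some questions remain. We have determined the rates only up to constants. Under the smoothness assumption of Proposition~\ref{prop:smooth} we have given a lower bound, but not the exact rate for a general $\Pi$. Finally, (A2) excludes designs in which the decision to take a further measurement depends on the sampling points already drawn.

\section{Appendix: Proofs}

Constants denoted by $C_r$ depend only on $r$ and may differ between occurrences. We write $R=R_n$ and
\[
\Phi(\lambda)=\lambda^{-1/2}\sup_{\cS}\E\min\{S,\ S^2/\tau_\lambda(M)\},
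\]
so that \eqref{eq:R} is the equation $\Phi(\lambda)=1$.

\begin{lemma}\label{lem:phi}
The equation $\Phi(\lambda)=1$ has a unique solution $R$, and $n^{-1}\le R\le4$. For $\lambda\ge R$ we have $\Phi(\lambda)\le(R/\lambda)^{1/2}$. If $\Phi(x)\le A$ for some $x>0$ and $A\ge1$, then $R\le A^2x$.
\end{lemma}

\begin{proof}
For $z\ge1$ we have $\tau_\lambda\le\tau_{z\lambda}\le z\tau_\lambda$, and so
\[
z^{-3/2}\Phi(\lambda)\le\Phi(z\lambda)\le z^{-1/2}\Phi(\lambda).
\]
Thus $\Phi$ is continuous and strictly decreasing. Since $S\ge1$ and $\tau_{1/n}\le n^{1/2}$, we have $\Phi(n^{-1})\ge1$. Since $\E\{S\}\le2$, we have $\Phi(4)\le1$. This proves the first assertion, and the other two follow from the display.
\end{proof}

For the lower bounds, fix a nonzero infinitely differentiable function $\phi$ with support in $(0,1)$ and $\|\phi\|_\infty\le1$. For $J\in\mathbb N$, $c_1>0$ and $\omega\in\{0,1\}^J$ put
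\[
\mu_\omega(t)=c_1J^{-r}\sum_{l=1}^J\omega_l\,\phi(Jt-l+1).
\]
Then $\|\mu_\omega\|_\infty\le c_1J^{-r}$ and $\|\mu_\omega^{(r)}\|_2\le c_1\|\phi^{(r)}\|_2$. We use the following standard form of Assouad's lemma.

\begin{lemma}\label{lem:assouad}
Let $P_\omega$, $\omega\in\{0,1\}^J$, be distributions whose Kullback--Leibler divergence is at most $1/2$ whenever the indices differ in one coordinate. For every estimator $\widehat f$ and every $s\le r$ there is an $\omega$ with
\[
P_\omega\big(\|\widehat f-\mu_\omega^{(s)}\|_2^2\ge c_1^2J^{-2(r-s)}\|\phi^{(s)}\|_2^2/32\big)\ge1/7 .
\]
\end{lemma}

\begin{proof}
On the interval $[(l-1)/J,l/J]$ there are two candidates for $\mu_\omega^{(s)}$. Let $\widehat\omega_l$ select the one closer to $\widehat f$ in $\mathcal L^2$. Each wrong coordinate contributes at least $c_1^2J^{-2(r-s)-1}\|\phi^{(s)}\|_2^2/4$ to the squared error. By Pinsker's inequality, neighbouring distributions are within $1/2$ in total variation. For $\omega$ drawn uniformly, each coordinate is therefore wrong with probability at least $1/4$. Hence, for some $\omega$, the expected number of wrong coordinates is at least $J/4$. As this number never exceeds $J$, it is at least $J/8$ with probability at least $1/7$.
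\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We move the location by changing the frequency of responses with large scores. This idea is familiar from lower bounds for a scalar mean \citep{DLLO}. Here the size of the change is adapted to the number of measurements on each curve.

\medskip\noindent\emph{Step 1: the curves to be perturbed.}
Put $J=\lceil R^{-1/2r}\rceil$. Since $R\le4$, we have $R^{-1/2r}\le J\le3R^{-1/2r}$. Let $\theta_0=\min\{1,S/\tau_R(M)\}$. Because $\Phi(R)=1$, we can fix a member of $\cS$ with $R^{1/2}/2\le\E\{\theta_0S\}\le R^{1/2}$. Then at least one of the choices
\[
\theta=\theta_0\,\I(MR^{1/2r}\le1)\quad\text{(sparse case)},\qquad
\theta=\theta_0\,\I(MR^{1/2r}>1)\quad\text{(dense case)}
\]
satisfies $\E\{\theta S\}\ge R^{1/2}/4$, and we fix such a choice. We also have $\E\{\tau_R(M)\theta^2\}\le\E\{\theta S\}\le R^{1/2}$. By the definition of $\tau_R$, this gives
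\begin{equation}\label{eq:info}
n\E\{M\theta^2\}\le J\quad\text{in the sparse case},\qquad n\E\{\theta^2\}\le1\quad\text{in the dense case}.
\end{equation}

\medskip\noindent\emph{Step 2: constants determined by the loss.}
If $\psi$ is unbounded we may assume that $\sup\psi=\infty$, since otherwise we can replace $\rho(x)$ by $\rho(-x)$ and $Y_{ij}$ by $-Y_{ij}$. Let $Z$ have a fixed smooth density $f_Z$ supported in $[-1,1]$, and put $\Psi(x)=\E\{\psi(x+Z)\}$. The function $\Psi$ is smooth and nondecreasing, has the same limits at $\pm\infty$ as $\psi$, and satisfies $|\Psi-\psi|\le C_\psi$. Moreover,
\[
0\le\Psi'(x)=-\int\{\psi(x+z)-\psi(x)\}f_Z'(z)\,dz\le C_\psi\|f_Z'\|_1=:C_1 .
\]
As $\Psi$ takes both signs, there is an $x_0$ with $\alpha:=-\Psi(x_0)>0$ and $\Psi'(x_0)>0$. Choose $y_0\in(0,1/2]$ such that $2C_1y_0\le\alpha$ and $\Psi'\ge\Psi'(x_0)/2$ on $[x_0-2y_0,x_0+2y_0]$.

Next choose $\gamma>0$ with $2\gamma<\sup\Psi$, and let $x(S)$ be the smallest solution of $\Psi(x)=\gamma S$. It exists because either $\sup\Psi=\infty$ or $S\le2$. Finally, put $\pi_0=\alpha/(\alpha+\gamma\E\{S\})$. Since $1\le\E\{S\}\le2$, we have $\pi_0\in[2\pi_*,1-2\pi_*]$ for some $\pi_*>0$ that depends only on $\rho$.

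\medskip\noindent\emph{Step 3: a model with location $\mu_\omega$.}
Let $\xi_i$ contain a copy $(S_i,m_i)$ of $(S,M)$, and let
\begin{equation}\label{eq:Y}
Y_{ij}=(1-\Delta_{ij})x_0+\Delta_{ij}x(S_i)+Z_{ij}.
\end{equation}
The $Z_{ij}$ are copies of $Z$, independent of everything else. Given the $\xi_i$ and the $T_{ij}$, the $\Delta_{ij}$ are independent Bernoulli variables with success probabilities $\pi(\xi_i,T_{ij})$. In Step 4 we choose these so that, for some function $\beta$,
\begin{equation}\label{eq:pi}
\pi_*\le\pi(\xi,t)\le1-\pi_*,\qquad \E\{\pi(\xi,t)\,|\,S,M\}=\pi_0+\theta\beta(t).
\end{equation}
A generic response $Y(t)$ at the point $t$ then satisfies $\E\{\psi(Y(t)-y)\}=G_0(y)+\beta(t)G_1(y)$, where
\begin{align*}
G_0(y)&=(1-\pi_0)\Psi(x_0-y)+\pi_0\E\{\Psi(x(S)-y)\},\\
G_1(y)&=\E\big[\theta\{\Psi(x(S)-y)-\Psi(x_0-y)\}\big].
\end{align*}
The choice of $\pi_0$ gives $G_0(0)=0$, so that $|G_0(y)|\le C_1|y|$. For $|y|\le y_0$,
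\[
G_1(y)\ge\E\{\theta(\gamma S+\alpha-2C_1y_0)\}\ge\gamma R^{1/2}/4 .
\]
Fix $c_1>0$ so small that $c_1\|\phi^{(r)}\|_2\le L$, $2c_1\le y_0$ and $4C_1c_1/\gamma\le\pi_*/2$. Then $\|\mu_\omega\|_\infty\le c_1R^{1/2}\le y_0$, and the function
\[
\beta_\omega(t)=-G_0(\mu_\omega(t))/G_1(\mu_\omega(t))
\]
satisfies $|\beta_\omega|\le\pi_*/2$. It vanishes wherever $\mu_\omega$ does.

We claim that a model \eqref{eq:Y} satisfying \eqref{eq:pi} with $\beta=\beta_\omega$ belongs to $\mathcal P$ and has location $\mu_\omega$. Assumptions (A2) and (A3) are clear. Put $\epsilon(t)=Y(t)-\mu_\omega(t)$ and $h(y)=\E\{\rho(\epsilon(t)-y)-\rho(\epsilon(t))\}$. Then $h(0)=0$, and $h'(0)=-\E\{\psi(\epsilon(t))\}=0$ by the choice of $\beta_\omega$. For $|y|\le y_0$,
\[
h''(y)\ge\pi_*\Psi'(x_0-\mu_\omega(t)-y)\ge\pi_*\Psi'(x_0)/2 .
\]
So (A4) holds for $\kappa\le\kappa_0:=y_0$ and $\delta\le\delta_0:=\pi_*\Psi'(x_0)/4$. Finally, $\epsilon(t)$ lies within distance $2$ of $x_0$ or of $x(S)$, whence
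\[
|\psi(\epsilon(t))|\le\max(\alpha,\gamma S)+3C_\psi\le B_0S,\qquad B_0:=\alpha+\gamma+3C_\psi .
\]
This gives (A5) and proves the claim.

\medskip\noindent\emph{Step 4: the hypotheses are hard to distinguish.}
In the sparse case take $\xi=(S,M)$ and $\pi(\xi,t)=\pi_0+\theta\beta_\omega(t)$, which satisfies \eqref{eq:pi}. The data are generated from the variables $(\xi_i,T_{ij},\Delta_{ij})$ by a mechanism that does not involve $\omega$, so it suffices to bound the divergence for these variables. Two Bernoulli distributions with parameters $\pi,\pi'\in[\pi_*,1-\pi_*]$ have divergence at most $(\pi-\pi')^2/\pi_*^2$. If $\omega$ and $\omega'$ differ in one coordinate, then $\beta_\omega$ and $\beta_{\omega'}$ differ only on an interval of length $1/J$, on which one of them is zero. By \eqref{eq:info}, the divergence is at most
\[
n\E\{M\theta^2\}\,\pi_*^{-2}\,\|\beta_\omega-\beta_{\omega'}\|_2^2\le1/4 .
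\]
Lemma~\ref{lem:assouad} and the bound $J\le3R^{-1/2r}$ complete the proof in this case.

In the dense case let $\mathbf 1=(1,\ldots,1)$. Take $\xi=(S,M,\sigma)$ with a random sign $\sigma$, and put $\pi(\xi,t)=\pi_0+2\sigma\beta_{\mathbf 1}(t)$. Let $\E\{\sigma|S,M\}=0$ under $P_0$ and $\E\{\sigma|S,M\}=\theta/2$ under $P_1$. Then \eqref{eq:pi} holds with $\beta=0$ and $\beta=\beta_{\mathbf 1}$ respectively, so the two locations are $0$ and $\mu_{\mathbf 1}$.

The conditional law of the data given the $\xi_i$ is the same under both hypotheses. The divergence of $P_1$ from $P_0$ is therefore at most that for the $\xi_i$, which is at most $n\E\{\theta^2\}/4\le1/4$ by \eqref{eq:info}. The total variation distance is thus below $1/2$. Consequently, under one of the hypotheses, any estimator has squared error at least
\[
\|\mu_{\mathbf 1}^{(s)}\|_2^2/4=c_1^2J^{-2(r-s)}\|\phi^{(s)}\|_2^2/4
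\]
with probability at least $1/4$. Since $J\le3R^{-1/2r}$, the proof is complete.
\end{proof}

For the upper bound we treat the objective function separately on intervals of length about $\lambda^{1/2r}$ and add the expected errors. Dependence between the intervals then plays no role. For $\lambda\le1$ let $J=\lceil\lambda^{-1/2r}\rceil\le2\lambda^{-1/2r}$ and $A_l=[(l-1)/J,l/J)$. For $g\in\W$ put $g_l(x)=g((l-1+x)/J)$, $x\in[0,1]$. A change of variables gives
\begin{equation}\label{eq:cells}
\frac1J\sum_{l=1}^J\|g_l\|_{r,1}^2=\|g\|_2^2+J^{-2r}\|g^{(r)}\|_2^2\le\|g\|_{r,\lambda}^2 .
\end{equation}
Applying the Sobolev inequalities on $[0,1]$ to each $g_l$, we recover the known bounds
\begin{equation}\label{eq:sob}
\|g\|_\infty^2\le C_r\lambda^{-1/2r}\|g\|_{r,\lambda}^2,\qquad
\|g^{(s)}\|_2^2\le C_r\lambda^{-s/r}\|g\|_{r,\lambda}^2\quad(s\le r).
\end{equation}
The next lemma deals with one interval. Its proof uses symmetrization with a quadratic offset, as in \citet{LRS}.

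\begin{lemma}\label{lem:offset}
Let $U_1,\ldots,U_n$ be independent processes indexed by $\W$. Suppose that $U_i(0)=0$ and $|U_i(f)-U_i(g)|\le F_i\|f-g\|_\infty$ for all $f,g$, where $\E\{F_i^2\}\le v$. Then, for every $\eta>0$,
\[
\E\sup_f\Big[\frac1n\sum_{i=1}^n\big(\E\{U_i(f)\}-U_i(f)\big)-\eta\|f\|_{r,1}^2\Big]\le\frac{C_rv}{\eta n}.
\]
\end{lemma}

\begin{proof}
The suprema are measurable by continuity and separability. Let $e_1,\ldots,e_n$ be independent symmetric signs and put $W(f)=2n^{-1}\sum_ie_iU_i(f)$. By symmetrization with an independent copy, the left side is at most $\E\sup_f[W(f)-\eta\|f\|_{r,1}^2]$.

Condition on the $U_i$ and $F_i$, and put $w^2=n^{-2}\sum_iF_i^2$. We may assume that $w>0$. By Hoeffding's inequality, $W$ is sub-Gaussian for the metric $2w\|f-g\|_\infty$. The unit ball of $\|\cdot\|_{r,1}$ has $u$-entropy at most $C_ru^{-1/r}$ in the supremum norm \citep{BS}, and the square root of this bound is integrable at zero. The sub-Gaussian norm of a supremum is at most a constant times the entropy integral \citep[Corollary 2.2.5]{VW}. Hence $W_x=\sup_{\|f\|_{r,1}\le x}|W(f)|$ has conditional fourth moment at most $C_r(xw)^4$.

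With $x_j=2^jw/\eta$ we have
\[
\sup_f\big[W(f)-\eta\|f\|_{r,1}^2\big]\le W_{x_0}+\sum_{j\ge0}\big(W_{x_{j+1}}-\eta x_j^2\big)_+ .
\]
The first term has conditional expectation at most $C_rw^2/\eta$. Since $(y-z)_+\le y^4/z^3$ for $y\ge0$ and $z>0$, the $j$th summand has conditional expectation at most $C_r4^{-j}w^2/\eta$. It remains to sum over $j$ and to use $\E\{w^2\}\le v/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The conditions on $D$ imply that $\lambda\le1$. Write $\tau=\tau_\lambda(M)$ and $[y]=\max\{-\kappa,\min(y,\kappa)\}$, and define
\[
\ell_b(x,y)=\rho_b(x-[y])-\rho_b(x),\qquad\bar\psi_b(x)=\min\{|\psi(x)|+C_\psi,\,b\}.
\]
By (A1), $\ell_b(x,\cdot)$ is Lipschitz with constant $\bar\psi_b(x)$. For $\|g\|_\infty\le\kappa$ we decompose
\[
L_n(\mu+g)-L_n(\mu)=I_1(g)+I_2(g)+I_3(g),
\]
with
\begin{align*}
I_1(g)&=\int_0^1\E\{\ell_{B\tau}(\epsilon(t),g(t))\}\,dt,\\
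I_2(g)&=\frac1n\sum_{i=1}^n\frac1{m_i}\sum_{j=1}^{m_i}\ell_{b_i}(\epsilon_{ij},g(T_{ij}))-I_1(g),\\
I_3(g)&=\lambda\|g^{(r)}\|_2^2+2\lambda\langle\mu^{(r)},g^{(r)}\rangle_2 .
\end{align*}
Conditioning on the $\xi_i$ shows that $I_2(g)$ has mean zero. By (A3),
\begin{equation}\label{eq:I3}
I_3(g)\ge\tfrac12\lambda\|g^{(r)}\|_2^2-2L^2\lambda .
\end{equation}

We turn to $I_1$. By (A5) and $B\ge C_\psi$, we have $|\psi(\epsilon(t))|+C_\psi\le2BS_t$. Within distance $1$ of $\epsilon(t)$, capping therefore changes the score by at most
\[
B(2S_t-\tau)_+\le2B\min\{S_t,\ S_t^2/\tau\}.
\]
The right side has expectation at most $2B\lambda^{1/2}\Phi(\lambda)$. Together with (A4), this yields
\begin{equation}\label{eq:I1}
I_1(g)\ge\delta\|g\|_2^2-2B\lambda^{1/2}\Phi(\lambda)\|g\|_2\ge\tfrac34\delta\|g\|_2^2-4B^2\delta^{-1}\lambda\Phi(\lambda)^2 .
\end{equation}

To treat $I_2$, define for $l=1,\ldots,J$
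\begin{align*}
U_{il}(f)&=\frac J{m_i}\sum_{j=1}^{m_i}\I(T_{ij}\in A_l)\,\ell_{b_i}\big(\epsilon_{ij},f(JT_{ij}-l+1)\big),\\
F_{il}&=\frac J{m_i}\sum_{j=1}^{m_i}\I(T_{ij}\in A_l)\,\bar\psi_{b_i}(\epsilon_{ij}).
\end{align*}
Then $U_{il}(0)=0$, the process $U_{il}$ is Lipschitz in the supremum norm with constant $F_{il}$, and
\[
I_2(g)=\frac1J\sum_{l=1}^J\frac1n\sum_{i=1}^n\big(U_{il}(g_l)-\E\{U_{il}(g_l)\}\big).
\]
Given $\xi_i$, the variable $F_{il}$ is an average of $m_i$ independent and identically distributed terms. We bound its squared conditional mean by the Schwarz inequality, and its conditional variance by $1/m_i$ times the second moment of one term. This gives
\[
\E\{F_{il}^2\}\le J\int_{A_l}\E\big\{(1+J/M)\,\bar\psi_{B\tau}(\epsilon(t))^2\big\}\,dt .
\]
Now $1+J/M\le3n\lambda^{1/2}/\tau$, and
\[
\bar\psi_{B\tau}(\epsilon(t))^2\le4B^2\min(S_t,\tau)^2\le4B^2\tau\min\{S_t,\ S_t^2/\tau\}.
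\]
It follows that $\E\{F_{il}^2\}\le12B^2n\lambda\Phi(\lambda)$.

Apply Lemma~\ref{lem:offset} with $\eta=\delta/4$ for each $l$, and let $\Xi_0\ge0$ be the average of the $J$ suprema. By \eqref{eq:cells}, simultaneously for all $g$,
\begin{equation}\label{eq:I2}
I_2(g)\ge-\tfrac14\delta\|g\|_{r,\lambda}^2-\Xi_0,\qquad\E\{\Xi_0\}\le C_rB^2\delta^{-1}\lambda\Phi(\lambda).
\end{equation}

Put $\Xi=\Xi_0+4B^2\delta^{-1}\lambda\Phi(\lambda)^2$. By Lemma~\ref{lem:phi}, $\E\{\Xi\}\le C_rB^2\delta^{-1}\lambda(R/\lambda)^{1/2}$. Adding \eqref{eq:I3}--\eqref{eq:I2} and using $\delta\le1/2$, we obtain
\begin{equation}\label{eq:basic}
L_n(\mu+g)-L_n(\mu)\ge\tfrac12\delta\|g\|_{r,\lambda}^2-2L^2\lambda-\Xi\quad\text{whenever }\|g\|_\infty\le\kappa .
\end{equation}

Consider the sphere $\|g\|_{r,\lambda}^2=D\lambda$. There \eqref{eq:sob} gives $\|g\|_\infty^2\le C_rD\lambda^{1/2}\le C_rc_0$, which is at most $\kappa^2$ for a suitable $c_0$. Since $D\ge D_0$, the right side of \eqref{eq:basic} is at least $\delta D\lambda/4-\Xi$ on this sphere. By Markov's inequality, this is positive outside an event of probability at most $CD^{-1}(R/\lambda)^{1/2}$.

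When it is positive, convexity shows that $L_n(\mu+g)>L_n(\mu)$ for all $g$ on or outside the sphere. As $L_n$ is convex and continuous, it attains its minimum over the closed ball. So minimizers exist, and all of them lie inside the ball. This proves the first assertion. The second follows from it and \eqref{eq:sob}, since every fixed $D\ge D_0$ is admissible for large $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
We know that $R\ge n^{-1}$, and so $\tau_R(M)\ge1$. Since $S\ge1$,
\[
1=\Phi(R)\ge R^{-1/2}\E\{1/\tau_R(M)\}\ge(nmR^{1/a})^{-1}.
\]
Thus $R\ge(nm)^{-a}$, and $R\ge H_n/2$. For the converse we use
\begin{equation}\label{eq:tau}
\frac{x^{-1/2}}{\tau_x(M)}\le\frac1{nx}+\frac1{nMx^{1/a}} .
\end{equation}
If $\E\{S^2|M\}\le4$, this gives $\Phi(H_n)\le8$, and Lemma~\ref{lem:phi} yields $R\le64H_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:moments}]
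After enlarging the probability space we may write $M=Q(V)$, with $V$ uniform on $(0,1)$. From the definition of $\tau_x$,
\begin{equation}\label{eq:equiv}
\tau_x(k)^{1-q}\le x^{1/2}\quad\Longleftrightarrow\quad x\ge\max\big\{n^{-2+2/q},\ (nk)^{-2r(q-1)/(rq+q-1)}\big\}.
\end{equation}

We first bound $R$ from above. In case (a), let $x$ be the stated expression evaluated at a given $k$. Bound $\min\{S,S^2/\tau_x(M)\}$ by $S$ on $\{M<k\}$ and by $S^q\tau_x(k)^{1-q}$ elsewhere. H\"older's inequality and \eqref{eq:equiv} give
\[
\Phi(x)\le x^{-1/2}\big\{2\Pr(M<k)^{1-1/q}+4\tau_x(k)^{1-q}\big\}\le6 .
\]
In case (b), let $x$ be the stated expression evaluated at a given $u$. Bound the minimum by $S$ on $\{V\le u\}$ and by $S^2/\tau_x(M)$ elsewhere. H\"older's inequality and \eqref{eq:tau} give
\[
\Phi(x)\le\frac{2u^{1-1/q}}{x^{1/2}}+\frac4{nx}+\frac4{n\,m_q(u)\,x^{1/a}}\le10 .
\]
In both cases $R\le100x$, by Lemma~\ref{lem:phi}.

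For the reverse inequalities we may assume that $R<1/4$, since both expressions are at most $2$. If $S\ge0$ and $\E\{S^q\}\le1$, then the distribution of $(\max(1,S),M)$ is in $\cS_q$, and therefore
\begin{equation}\label{eq:test}
\E\min\{S,\ S^2/\tau_R(M)\}\le R^{1/2}.
\end{equation}
Define $u\in(0,1)$ by $u^{1-1/q}=2R^{1/2}$ and put $k=Q(u)$. Then $\Pr(M<k)\le u$, and $M\le k$ on $\{V\le u\}$. Taking $S=u^{-1/q}\I(V\le u)$ in \eqref{eq:test} gives $2\min\{1,u^{-1/q}/\tau_R(k)\}\le1$. In particular,
\begin{equation}\label{eq:uk}
u^{-1/q}\le\tau_R(k).
\end{equation}

In case (a) it follows that $\tau_{4R}(k)^{1-q}\le\tau_R(k)^{1-q}\le u^{1-1/q}=(4R)^{1/2}$. By \eqref{eq:equiv} and the choice of $u$, each of the three terms in the stated expression is at most $4R$ at this $k$.

In case (b) put $\bar M=\max(M,k)$ and $N=\E\{\bar M^{-\nu}\}=uk^{-\nu}+m_q(u)^{-\nu}$. Take $S=(\bar M^{-\nu}/N)^{1/q}$, so that $\E\{S^q\}=1$. By \eqref{eq:uk} we have $S\le u^{-1/q}\le\tau_R(\bar M)$. Hence \eqref{eq:test} yields
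\[
R^{1/2}\ge\E\Big\{\frac{S^2}{\tau_R(\bar M)}\Big\}\ge\frac{\E\{S^2/\bar M\}}{nR^{1/2+1/2r}}=\frac{N^{1/\nu}}{nR^{1/2+1/2r}}\ge\frac1{n\,m_q(u)\,R^{1/2+1/2r}} .
\]
Thus $(n\,m_q(u))^{-a}\le R$. Since also $u^{2-2/q}=4R$ and $n^{-1}\le R$, the stated expression is at most $6R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Take $J=\lceil(np)^{1/(2r+1)}\rceil\le2(np)^{1/(2r+1)}$ and $c_1=\min(1,\|\phi^{(r)}\|_2^{-1})$. With $G$ standard Gaussian and independent of $M$, let
\[
X(t)=p^{-1/2}\,\I(M=1)\,\{G+\mu_\omega(t)\}.
\]
Both moment conditions hold, and $\E\{X\}=p^{1/2}\mu_\omega$. Curves with $m_i>1$ carry no information about $\omega$. If $m_i=1$, then $Y_{i1}$ given $T_{i1}$ is Gaussian with mean $p^{-1/2}\mu_\omega(T_{i1})$ and variance $1+1/p$. The divergence between neighbouring hypotheses is therefore
\[
np\,\frac{p^{-1}\|\mu_\omega-\mu_{\omega'}\|_2^2}{2(1+1/p)}\le\frac{np\,J^{-2r-1}}2\le\frac12 .
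\]
The result follows from Lemma~\ref{lem:assouad}, applied to $p^{-1/2}\widehat f$ with $s=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
Fix $A\ge1$ and let $n$ be so large that $AR\le\lambda_0$. Let $j_*$ be the largest index with $\lambda_{j_*}\ge AR$. The last grid point is at most $n^{-1}\le R$, so $\lambda_{j_*}\le2AR$. Apply Theorem~\ref{thm:upper} with $D=D_0$ to each $\lambda_j$, $j\le j_*$, and sum the resulting geometric series. This shows that $\mu\in\mathcal B_0\cap\cdots\cap\mathcal B_{j_*}$ with probability at least $1-4CA^{-1/2}$. On this event the intersection is nonempty, so $\widetilde\mu\in\mathcal B_{j_*}$ and
\[
\|\widetilde\mu-\mu\|_{r,\lambda_{j_*}}^2\le4D_0\lambda_{j_*}.
\]
By \eqref{eq:sob}, $\|\widetilde\mu^{(s)}-\mu^{(s)}\|_2^2\le C_rD_0(2AR)^{1-s/r}$. Since $A$ is arbitrary, the assertion follows.
\end{proof}

\begin{thebibliography}{99}

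\bibitem[Berger and Holzmann(2025)]{BH}
Berger, M. and Holzmann, H. (2025). Smooth and rough paths in mean derivative estimation for functional data. arXiv:2503.24066.

\bibitem[Birman and Solomjak(1967)]{BS}
Birman, M.~S. and Solomjak, M.~Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR-Sbornik} 2, 295--317.

\bibitem[Cai and Yuan(2011)]{Cai}
Cai, T.~T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.} 39, 2330--2355.

\bibitem[Catoni(2012)]{Catoni}
Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 1148--1185.

\bibitem[Devroye et~al.(2016)]{DLLO}
Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R.~I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2695--2725.

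\bibitem[Goldenshluger and Nemirovski(1997)]{GN}
Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. \emph{Math. Methods Statist.} 6, 135--170.

\bibitem[Gupta and Sriperumbudur(2026)]{GS}
Gupta, N. and Sriperumbudur, B.~K. (2026). Minimax optimal estimation of mean and covariance functions with spectral regularization. arXiv:2603.18311.

\bibitem[Hampel et~al.(1986)]{HRRS}
Hampel, F.~R., Ronchetti, E.~M., Rousseeuw, P.~J. and Stahel, W.~A. (1986). \emph{Robust Statistics: The Approach Based on Influence Functions}. Wiley, New York.

\bibitem[Hoffman et~al.(2001)]{HSW}
Hoffman, E.~B., Sen, P.~K. and Weinberg, C.~R. (2001). Within-cluster resampling. \emph{Biometrika} 88, 1121--1134.

\bibitem[Kalogridis(2025)]{K25}
Kalogridis, I. (2025). Penalized spline M-estimators for discretely sampled functional data: existence and asymptotics. arXiv:2508.12000.

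\bibitem[Kalogridis et~al.(2026)]{KNC}
Kalogridis, I., Nagy, S. and Cavazzutti, M. (2026). Robust multidimensional location estimation from discretely sampled functional data. arXiv:2611.36467.

\bibitem[Kalogridis and Van Aelst(2020)]{KVA}
Kalogridis, I. and Van Aelst, S. (2020). Robust optimal estimation of location from discretely sampled functional data. arXiv:2008.00782.

\bibitem[Lepski(1991)]{Lepski}
Lepski, O.~V. (1991). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.

\bibitem[Liang et~al.(2015)]{LRS}
Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. In \emph{Proceedings of the 28th Conference on Learning Theory}, 1260--1285.

\bibitem[Sun et~al.(2020)]{SZF}
Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. \emph{J. Amer. Statist. Assoc.} 115, 254--265.

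\bibitem[van der Vaart and Wellner(1996)]{VW}
van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.

\bibitem[Weaver et~al.(2023)]{WXL}
Weaver, C., Xiao, L. and Lu, W. (2023). Functional data analysis for longitudinal data with informative observation times. \emph{Biometrics} 79, 722--733.

\bibitem[Williamson et~al.(2003)]{WDS}
Williamson, J.~M., Datta, S. and Satten, G.~A. (2003). Marginal analyses of clustered data when cluster size is informative. \emph{Biometrics} 59, 36--42.

\bibitem[Zhang and Wang(2016)]{ZW16}
Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. \emph{Ann. Statist.} 44, 2281--2321.

\bibitem[Zhang and Wang(2018)]{ZW18}
Zhang, X. and Wang, J.-L. (2018). Optimal weighting schemes for longitudinal and functional data. \emph{Statist. Probab. Lett.} 138, 165--170.

\end{thebibliography}

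\end{document}
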